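# Fully Coupled State and Control Path-Dependent Stochastic Zero-Sum Differential Games: Short-Time Well-Posedness of the Dynamics and the Sharp Stability Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully coupled forward-backward system of a state and control path-dependent stochastic zero-sum differential game. The backward component is scalar, and the coefficients are bounded and Lipschitz, with paths measured in the supremum norm. Let $\lambda$ be the Lipschitz constant of the terminal cost times that of the diffusion with respect to the martingale integrand. For $\lambda<1$ and short horizons, we prove that the system has a unique solution and that the lower and upper value functionals are Lipschitz in the initial paths. We then find the critical exponent $\Gamma(\lambda)$ for the stability of trajectories. For $\gamma<\Gamma(\lambda)$, on a horizon depending on $\gamma$, an initial perturbation of size $\varepsilon$ produces an error whose $p$-th moment is $O(\varepsilon^{\min\{p,\gamma\}})$. An explicit game excludes $O(\varepsilon^\gamma)$ for every $\gamma>\Gamma(\lambda)$. The exponent equals $1/\lambda$ for $\lambda\le1/2$. For $1/2<\lambda<1$, it is determined by an explicit scalar differential equation, and $\Gamma(\lambda)\sim8(1-\lambda)$ as $\lambda\uparrow1$. In particular, the mean-square Lipschitz estimate of the decoupled game extends to this class exactly when $\lambda<1/2$.

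## 1. Introduction

The dynamic programming approach to stochastic zero-sum differential games (SZSDGs) with nonanticipative strategies was developed by Fleming and Souganidis [4]. Buckdahn and Li [1] extended it to objective functionals defined by backward stochastic differential equations (BSDEs). Moon [10] allowed the coefficients to depend on the paths of the state and of both controls, assuming that they are bounded and Lipschitz in the supremum norm. That analysis starts from [10, Lemma 3.1], by which the controlled system has a unique solution that is mean-square Lipschitz in the initial path. The last paragraph of [10] proposes an extension to fully coupled forward-backward stochastic differential equations (FBSDEs). It singles out the case where the diffusion depends on the martingale integrand $q$ of the BSDE.

This dependence cannot be made small by shortening the horizon. Its size is measured by $\lambda=L_\sigma L_m$, where $L_\sigma$ is the Lipschitz constant of the diffusion in $q$ and $L_m$ is that of the terminal cost. Li and Wei [7] studied the control problem without path dependence for sufficiently small $L_\sigma$. Without path dependence, $\lambda<1$ gives short-time well-posedness and mean-square Lipschitz stability, and this condition cannot be weakened in general [5, 8]. For higher moments, see [8, 9]. Hu, Ren and Touzi [6] kept the condition $\lambda<1$ for coefficients that are Lipschitz in the path norm $(\int_0^t|x_s|^2ds+|x_t|^2)^{1/2}$. That norm excludes running maxima and pointwise delays. In the supremum norm, Doob's inequality costs a factor of two, and the usual contraction argument stops at $\lambda=1/2$.

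In this paper, we determine how far the well-posedness and initial-path estimates of [10] extend. For bounded coefficients and short horizons, we first construct the solution in the whole range $\lambda<1$. We also show that the lower and upper value functionals retain the Lipschitz property of [10, Lemma 4.1]. No monotonicity or nondegeneracy is assumed. We know of no earlier existence theorem under these assumptions for $1/2\le\lambda<1$.

Our main result is that the trajectories are less stable than the value functionals, by an amount that can be computed. We identify the critical exponent $\Gamma(\lambda)$ for their moment estimates. Every smaller exponent is valid on a sufficiently short horizon. Every larger one fails, however short the horizon, in a game with two state variables and one Brownian motion. The mean-square estimate of order $\varepsilon^2$ therefore survives exactly for $\lambda<1/2$. For $1/2\le\lambda<1$, the supremum of the valid powers of $\varepsilon$ is $\Gamma(\lambda)$, which tends to zero like $8(1-\lambda)$. No such loss occurs in the settings of [5, 6, 8].

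The exponent is computed by Burkholder's method of diagonally concave functions [2, 3]. For $\lambda\le1/2$, the relevant function is the quadratic behind his sharp maximal inequality for differentially subordinate martingales [3]. For $\lambda>1/2$, we join his function for transforms of bounded martingales [2, 3] to an envelope of quadratics along a free boundary. Related diagonally concave functions on a strip are studied in [11]. The existence proof uses decoupling fields [5, 6, 8] and a smooth substitute for the supremum norm, in the spirit of Zhou [12].

Section 2 defines $\Gamma(\lambda)$ and constructs the associated functions. Section 3 formulates the game. Section 4 proves well-posedness and stability. Section 5 proves that the exponent is sharp and closes with some open problems.

## 2. Notation and Preliminaries

As in [10], $X_s$ denotes a path on $[0,s]$, $x_s$ its value at time $s$, and $\|X_s\|_\infty$ its supremum norm. Let $\Lambda_s:=C([0,s],\mathbb R^n)$. Matrices carry the Frobenius norm. Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_s\}$. We write $\mathcal L^2_{\mathbb F}$ for the square-integrable progressively measurable processes, and $\mathcal C_{\mathbb F}$ for the continuous adapted processes with square-integrable supremum. Positive constants $c$ and $C$ may change from line to line.

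Fix $\lambda\in(0,1)$ and put $a:=1/\lambda$. Suppose first that $\lambda>1/2$, so that $1<a<2$. For $\rho\in(0,1)$, set
$$
\theta_1:=\min\{a,1+\rho\},\qquad 
\gamma_\rho:=\frac{2(a\theta_1-\rho^2)}{1+\theta_1^2-\rho^2},\qquad 
H(\theta,\psi):=\frac{2a\theta-\gamma_\rho(\theta^2+\psi^2)}{2(1+(\gamma_\rho-1)\psi)}. \tag{1}
$$
We have $\gamma_\rho=a-\rho^2/(1+\rho)$ for $\rho\le a-1$, and $\gamma_\rho=2-2/(1+a^2-\rho^2)$ otherwise. Thus $\gamma_\rho$ decreases continuously from $a$ to $2(1-\lambda^2)$.

Consider the terminal value problem
$$
\psi'(\theta)=\frac{\theta-\psi}{\theta+\psi}\cdot\frac{a-1+\psi}{1-\psi-(\gamma_\rho-1)H(\theta,\psi)},\qquad \psi(\theta_1)=1-\rho. \tag{2}
$$
We solve it on the maximal interval $(\theta_0,\theta_1]$ on which $0<\psi<\theta$ and the last denominator is positive. There $\psi$ is strictly increasing, so it extends continuously to $\theta_0$.

**Lemma 2.1.** *The function $G:=\psi+H(\theta,\psi)$ satisfies*
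$$
G'=\frac{2G}{\theta+\psi}-1,\qquad G(\theta_1)=1,\qquad \frac{\theta+\psi}2\le G\le1. \tag{3}
$$
*Either $\psi(\theta_0)=0<\theta_0$, and we say that $\rho$ is of type I, or $\psi(\theta_0)=\theta_0\ge0$, and we say that $\rho$ is of type II. Every $\rho$ close to $1$ is of type I.*

*Proof.* With $E:=1+(\gamma_\rho-1)\psi\ge\rho$, direct computation gives $EH_\theta=a-\gamma_\rho\theta$ and
$$
E(1+H_\psi)=1-\psi-(\gamma_\rho-1)H,\qquad 
E\Big(\frac{2G}{\theta+\psi}-1-H_\theta\Big)=\frac{(\theta-\psi)(a-1+\psi)}{\theta+\psi}.
$$
Hence (2) gives the equation for $G$. The choice of $\gamma_\rho$ gives $H(\theta_1,1-\rho)=\rho$, that is, $G(\theta_1)=1$.

The function $g:=G-(\theta+\psi)/2$ satisfies $g'=2g/(\theta+\psi)-(1+\psi')/2$ and $g(\theta_1)\ge0$. By variation of constants, $g\ge0$ on $(\theta_0,\theta_1]$. Therefore $G'\ge0$ and $G\le1$.

It follows that $0\le H\le1-\psi$, so the last denominator in (2) lies between $\rho\min\{1,2-\gamma_\rho\}$ and $2$. The solution can thus end only in one of the two stated ways. We also obtain
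$$
\psi'\ge(a-1)/6\quad\text{whenever }\psi\le\theta/2. \tag{4}
$$
If $1-\rho<(a-1)/12$, this forces $\psi$ to vanish at some $\theta>1/2$. ∎

**Definition 2.1.** The stability exponent is
$$
\Gamma(\lambda):=\begin{cases}1/\lambda,&0<\lambda\le1/2,\\ \sup\{\gamma_\rho:\rho\text{ is of type I}\},&1/2<\lambda<1.\end{cases}
$$

By Lemma 2.1, $2(1-\lambda^2)<\Gamma(\lambda)\le1/\lambda$ for $1/2<\lambda<1$.

We next attach a function $F$ to each $\rho$. On $(\theta_1,a]$, put $\psi(\theta):=2-\theta$ and $G:=1$, so that (3) remains true. On the rectangle $[0,a]\times[0,1]$, with points $(\xi,y)$, introduce the diagonal coordinates
$$
s:=a+1-\xi-y,\qquad r:=1-a+\xi-y.
$$
Then $|r|\le s$. The side $\xi=a$ is $r=s$, and the side $y=1$ is $r=-s$.

Let $\mu'=-2\mu/(\theta+\psi)$ with $\mu(a)=1$, and define
$$
\begin{aligned}
Q_\theta&:=\mu(\theta)\big[(\xi-a+\theta)^2-(1-y)^2+2G(\theta)(1-y)\big]\\
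&\phantom{:}=\mu(\theta)\big[(\theta+r)(\theta-s)+G(\theta)(s+r)\big].
\end{aligned} \tag{5}
$$
Each $Q_\theta$ is affine along lines of slope $\pm1$. For $\theta\ge\theta_1$ it is even in $y$, and $Q_a=1+\xi^2-y^2$. Since $(\mu G)'=-\mu$, we have
$$
\partial_\theta Q_\theta=\frac{2\mu(\theta)}{\theta+\psi(\theta)}(\theta-s)(\psi(\theta)-r). \tag{6}
$$
Let $\varphi$ be the inverse of $\psi|_{[\theta_0,\theta_1]}$, extended continuously by constants to $\mathbb R$. Set
$$
\hat\theta:=\min\{a,\max\{s,\varphi(r)\}\},\qquad F:=Q_{\hat\theta}.
$$
If $\theta_0=0$, we set $F(a,1):=0$ and exclude this corner from all statements about derivatives.

**Lemma 2.2.**

(i) *$F$ is continuous on the rectangle and positive for $y<1$. It is $C^1$, with $\nabla F=(\nabla Q_\theta)|_{\theta=\hat\theta}$, and $F_y=0$ on $y=0$.*

(ii) *On $\xi=a$, the quantity $aF_\xi+yF_y-\gamma_\rho F$ vanishes for $\rho\le y\le1-\psi(\theta_0)$ and is nonnegative for $0\le y\le\rho$.*

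*Proof.* Positivity follows from (3) and (5), because either $\hat\theta\ge s$ or $F=Q_a$.

The function $\hat\theta$ is continuous, and it is locally Lipschitz except possibly at the boundary point $s=r=\theta_0$. Almost everywhere, either $\nabla\hat\theta=0$ or (6) vanishes at $\theta=\hat\theta$. This gives the gradient formula, whose right-hand side is continuous. On $y=0$ we have $s+r=2$, hence $\hat\theta\ge\theta_1$ and $F_y=0$.

If $\theta_0=0$, then (4) gives $\psi(\theta)\ge c\theta$ near zero, so $\mu(\theta)=o(\theta^{-2})$. Also $G(\theta)=O(\theta)$ by (1). Thus $F\le C\mu(\hat\theta)\hat\theta^2\to0$ at the corner. This proves (i).

In the first range of (ii), $r=1-y=\psi(\hat\theta)$, and the quantity equals
$$
\mu\big[2a\hat\theta-2H(1-r)-\gamma_\rho(\hat\theta^2+r^2+2Hr)\big],
$$
which is zero by (1). In the second range, $\hat\theta=\theta_1$ and the quantity equals $\mu(\theta_1)(2-\gamma_\rho)(\rho^2-y^2)$. ∎

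We now return to arbitrary $\lambda\in(0,1)$.

**Lemma 2.3.** *Let $0<\gamma<\Gamma(\lambda)$. There exist $K\in(1,\min\{2,a\})$, $c>0$ and a smooth function $\Phi\ge c$ on $\{(x,y)\in\mathbb R^n\times\mathbb R:|x|\le1,\ |y|\le K\}$ such that*
$$
\begin{aligned}
\langle D^2\Phi\,(h,k),(h,k)\rangle&\le-ck^2&&\text{if }|h|\le\lambda|k|,\\
\langle(x,y),\nabla\Phi\rangle&\ge\gamma\Phi&&\text{if }|x|=1.
\end{aligned} \tag{7}
$$

*Proof.* Call a direction $(h,k)$ admissible if $|h|\le\lambda|k|$.

If $\lambda>1/2$, choose $\rho$ of type I with $\bar\gamma:=\gamma_\rho>\gamma$, and let $\Phi_0(x,y):=F(a|x|,|y|)$ for $|x|,|y|\le1$. In the interior, $\Phi_0$ has a locally Lipschitz gradient. This follows from Lemma 2.2(i) and the identity $F=Q_a$ near $\{\xi=0,\ y<1\}$.

For $y>0$, regard $s$, $r$ and $Q_\theta$ as functions of $(x,y)$. By (6), $D^2\Phi_0-(D^2Q_\theta)|_{\theta=\hat\theta}$ is almost everywhere equal to
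$$
0,\qquad -\frac{2\mu\,(\psi-r)}{\hat\theta+\psi}\nabla s\otimes\nabla s,\qquad\text{or}\qquad-\frac{2\mu\,(\hat\theta-s)\varphi'(r)}{\hat\theta+\psi}\nabla r\otimes\nabla r,
$$
according as $\hat\theta$ is locally constant, equal to $s$, or equal to $\varphi(r)$. All three matrices are negative semidefinite. Moreover, up to an affine function,
$$
Q_\theta/\mu(\theta)=a^2|x|^2-y^2-2a(a-\theta)|x|,
$$
which is concave in admissible directions. Hence so is $\Phi_0$.

If $\lambda\le1/2$, use instead $F:=(\xi-a+1)^2+1-y^2$ and $\bar\gamma:=a$. The same concavity holds, and $aF_\xi+yF_y-aF=(a-2)y^2\ge0$ on $\xi=a$.

In both cases, $\Phi_0$ is nonnegative and is $C^1$ near $\{|x|=1\}$. On that set it is positive and satisfies $\langle(x,y),\nabla\Phi_0\rangle\ge\bar\gamma\Phi_0$. For $b<1$, mollify $\Phi_0(bx,by)$ at a scale much smaller than $1-b$, and add $(1-b)(2-y^2)$. The result is positive and satisfies the first inequality of (7) in a neighborhood of $\{|x|,|y|\le1\}$. For $b$ close to $1$, it satisfies the second one strictly for $|y|\le1$. By continuity, this persists for $|y|\le K$ with some $K>1$. ∎

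## 3. Problem Formulation

Let $\mathrm U$ and $\mathrm V$ be compact subsets of Euclidean spaces. The admissible controls $u\in\mathcal U[t,T]$ and $v\in\mathcal V[t,T]$ are the adapted càdlàg processes with values in these sets. Given deterministic initial control paths $Z_t$ and $W_t$, let $U=Z_t\otimes u$ equal $Z_t$ before $t$ and $u$ from $t$ on. Define $V=W_t\otimes v$ in the same way.

The fully coupled FBSDE on $[t,T]$ is
$$
\begin{cases}
dx_s=f(X_s,y_s,q_s,U_s,V_s)\,ds+\sigma(X_s,y_s,q_s,U_s,V_s)\,dB_s,\\
dy_s=-l(X_s,y_s,q_s,U_s,V_s)\,ds+q_s\,dB_s,\\
X_t=A_t\in\Lambda_t,\qquad y_T=m(X_T).
\end{cases} \tag{8}
$$
A solution is a triple $(x,y,q)\in\mathcal C_{\mathbb F}\times\mathcal C_{\mathbb F}\times\mathcal L^2_{\mathbb F}$ with values in $\mathbb R^n\times\mathbb R\times\mathbb R^{1\times d}$.

**Assumption 1.** The coefficients $f,\sigma,l,m$ are bounded, and $f,\sigma,l$ are progressively measurable along admissible controls. There are positive constants $L,L_\sigma,L_m$ such that, for any two sets of arguments at the same time $s$,
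$$
\begin{gathered}
|f-f'|+|l-l'|\le L(D+|q-q'|),\qquad|\sigma-\sigma'|\le LD+L_\sigma|q-q'|,\\
|m(X_T)-m(X_T')|\le L_m\|X_T-X_T'\|_\infty,
\end{gathered}
$$
where $D:=\|X_s-X_s'\|_\infty+\|U_s-U_s'\|_\infty+\|V_s-V_s'\|_\infty+|y-y'|$. We write $\lambda:=L_\sigma L_m$.

When (8) is uniquely solvable, the objective functional is $J(t,A_t;U,V):=y_t$. With $\alpha$ and $\beta$ ranging over the nonanticipative strategies of the two players, the lower and upper value functionals are
$$
\begin{aligned}
\mathbb L(A_t;Z_t,W_t)&:=\operatorname*{ess\,inf}_\alpha\operatorname*{ess\,sup}_vJ(t,A_t;Z_t\otimes\alpha(v),W_t\otimes v),\\
\mathbb U(A_t;Z_t,W_t)&:=\operatorname*{ess\,sup}_\beta\operatorname*{ess\,inf}_uJ(t,A_t;Z_t\otimes u,W_t\otimes\beta(u)).
\end{aligned}
$$

**Remark 3.1.** The game of [10] is the case where $f$ and $\sigma$ do not depend on $(y,q)$. In the proofs, we divide $(y,q)$ by $L_m$, so that $L_m=1$ and $L_\sigma=\lambda$.

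## 4. Well-Posedness and Stability

We begin with two estimates, which will be applied to differences of solutions. Let $\lambda<1$, let $\varepsilon>0$ be $\mathcal F_t$-measurable, and let $\tau$ be a stopping time with values in $[t,T]$. Consider Itô processes in $\mathbb R^n$ and $\mathbb R$,
$$
dx=b\,ds+\varsigma\,dB,\qquad dy=b^0\,ds+q\,dB,\qquad|x_t|\le\varepsilon,
$$
and put $z_s:=\varepsilon\vee\sup_{t\le r\le s}|x_r|$. We assume that, on $[t,\tau)$,
$$
|b|+|b^0|\le2L(z+|y|+|q|),\qquad|\varsigma|\le\lambda|q|+2L(z+|y|). \tag{9}
$$

The first estimate propagates the terminal inequality backward in time.

**Lemma 4.1.** *For every $K>1$, there exist $\delta,\eta\in(0,1)$ and $\nu\ge3$, depending only on $L,\lambda,K$, with the following property. Suppose that (9) holds, $T-t\le\delta$, and $|y|\le M$ for a constant $M>0$. Let $\mathcal E$ be an event outside which $\tau=T$ and $|y_T|\le(1+\eta)z_T$. Then $|y|\le Kz$ on $[t,\tau')$, where*
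$$
\tau':=\tau\wedge\inf\{s\ge t:\mathbb P(\mathcal E|\mathcal F_s)\ge(\eta\varepsilon/M)^\nu\}.
$$

*Proof.* Let $\eta=1/k$ with $k$ even, and put $K_1:=\frac{1+\eta}{1-\eta}+\eta$. Take $k$ so large that
$$
K_1(\lambda+\eta)<1,\qquad \frac{K_1+\eta}{1-K_1\eta}\le K.
$$
Define $\zeta:=(x,\eta y)$, $\hat z_s:=\varepsilon\vee\sup_{t\le r\le s}|\zeta_r|$, and
$$
N:=(1-\eta)\hat z+\eta|\zeta|^k\hat z^{1-k}.
$$
Then $(1-\eta)\hat z\le N\le\hat z$, $|\nabla_\zeta N|\le1$, and $D^2_\zeta N$ has operator norm at most $k/\hat z$. The derivative of $N$ in $\hat z$ vanishes when $|\zeta|=\hat z$. Thus Itô's formula for $N$ has no $d\hat z$ term.

Let
$$
D_s:=y_s-\Big(\frac{1+\eta}{1-\eta}+\eta\frac{T-s}{\delta}\Big)N_s,
$$
and denote its diffusion coefficient by $\vartheta$. The constants below do not depend on $\delta$ or $M$. Since $z\le\hat z$ and $|y|\le\hat z/\eta$, (9) gives
$$
|\vartheta|\ge(1-K_1(\lambda+\eta))|q|-C\hat z.
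$$
Hence $|q|\le C(|\vartheta|+\hat z)$, and the drift of $D$ is at least
$$
\frac\eta\delta N-C\Big(\hat z+|q|+\frac{|q|^2}{\hat z}\Big)\ge\Big(\frac{\eta(1-\eta)}\delta-C\Big)\hat z-C\frac{|\vartheta|^2}{\hat z}.
$$
Choose $\delta$ so that the first term on the right is nonnegative. Where $D>0$, we have $D\le\hat z/\eta$, so the drift is at least $-C_0|\vartheta|^2/D$.

With $\nu:=3+2C_0$, the process $(D^+)^\nu$ is therefore a local submartingale on $[t,\tau]$. It is bounded by $M^\nu$ and vanishes at $\tau$ outside $\mathcal E$. Thus $(D_s^+)^\nu\le M^\nu\mathbb P(\mathcal E|\mathcal F_s)$ before $\tau$, and $D\le\eta\varepsilon$ before $\tau'$.

The same argument applies to $-y$. For $s<\tau'$, we obtain
$$
|y_s|\le K_1\hat z_s+\eta\varepsilon\le(K_1+\eta)z_s+K_1\eta\sup_{t\le r\le s}|y_r|.
$$
Taking running suprema proves the claim. ∎

The second estimate runs forward in time.

**Lemma 4.2.** *Let $0<\gamma<\Gamma(\lambda)$, and let $K$ be given by Lemma 2.3. If (9) holds, $T-t\le1$, and $|y|\le Kz$ on $[t,\tau)$, then $\mathbb E[z_\tau^\gamma|\mathcal F_t]\le C\varepsilon^\gamma$.*

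*Proof.* We may work on $\{\tau>t\}$. Apply Itô's formula to $S:=z^\gamma\Phi(x/z,y/z)$. Since $z$ increases only when $|x|=z$, the $dz$ term is nonpositive by (7).

Write $\varsigma=\varsigma^0+\varsigma^1$ with $|\varsigma^0|\le\lambda|q|$ and $|\varsigma^1|\le Cz$. The symmetric matrix $(\varsigma^0)^\top\varsigma^0-\lambda^2q^\top q$ has nonpositive trace. Every real symmetric matrix has constant diagonal in some orthonormal basis $(e_j)$. In such a basis, $|\varsigma^0e_j|\le\lambda|qe_j|$ for all $j$. By (7), the $ds$ coefficient of $S$ is at most
$$
z^{\gamma-2}\big(-c|q|^2+Cz|q|+Cz^2\big)\le Cz^\gamma\le CS.
$$
Hence $e^{-C(s-t)}S_s$, stopped at $\tau$, is a nonnegative supermartingale. Since $S$ is comparable to $z^\gamma$ and $z_t=\varepsilon$, the claim follows. ∎

For two initial data $(A_t,Z_t,W_t)$ and $(A'_t,Z'_t,W'_t)$, with the same controls $u,v$, we now write
$$
\begin{aligned}
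\varepsilon&:=\|A_t-A_t'\|_\infty+\|Z_t-Z_t'\|_\infty+\|W_t-W_t'\|_\infty,\\
\Delta&:=\|X_T-X_T'\|_\infty+\sup_{t\le s\le T}|y_s-y_s'|.
\end{aligned}
$$

**Theorem 4.1.** *Let Assumption 1 hold with $\lambda<1$, and let $0<\gamma<\Gamma(\lambda)$. There is $\delta>0$, depending only on $\gamma$, $n$ and the Lipschitz constants, such that the following hold for $T-t\le\delta$.*

(i) *For all initial data and admissible controls, (8) has a unique solution.*

(ii) *For $\mathbb G=\mathbb L,\mathbb U$, almost surely $|\mathbb G(A_t;Z_t,W_t)-\mathbb G(A_t';Z_t',W_t')|\le2L_m\varepsilon$.*

(iii) *For every $p>0$, there is $C$, independent of the initial data and controls, such that*
$$
\mathbb E[\Delta^p|\mathcal F_t]\le C\varepsilon^{\min\{p,\gamma\}}\qquad\text{for }\varepsilon\le1.
$$

*Proof.* Fix $\gamma'\in(\gamma,\Gamma(\lambda))$. Take $K$ from Lemma 2.3 for $\gamma'$, and then $\delta,\eta,\nu$ from Lemma 4.1. Since $l$ and $m$ are bounded, all backward components below, and their differences, are bounded by one constant $M$.

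*Step 1: uniqueness and estimates.* The difference of two solutions satisfies (9) with $\tau=T$. Lemmas 4.1 and 4.2, with $\mathcal E=\emptyset$, give
$$
|y_t-y_t'|\le K\varepsilon,\qquad\mathbb E[\Delta^{\gamma'}|\mathcal F_t]\le C\varepsilon^{\gamma'}. \tag{10}
$$
For equal data, these hold with every positive $\varepsilon$. Thus $(x,y)$ is unique, and so is $q$.

The first inequality of (10) is uniform in the controls and yields (ii). For $p\le\gamma'$, (iii) follows from Jensen's inequality. For larger $p$, use
$$
\mathbb E[\Delta^p|\mathcal F_t]\le\mathbb E[\Delta^{\gamma'}|\mathcal F_t]^{\gamma/\gamma'}\,\mathbb E\big[\Delta^{(p-\gamma)\gamma'/(\gamma'-\gamma)}\big|\mathcal F_t\big]^{1-\gamma/\gamma'}.
$$
The last factor is bounded because the coefficients are bounded. It remains to prove existence.

*Step 2: discretized path dependence.* Let $h:=(T-t)/N$ and $t_j:=t+jh$. Let $P_NX_s$ agree with $X_s$ on $[0,t]$ and interpolate it linearly at the grid points in $[t,s]$ and at $s$. Replace $X$ by $P_NX$ in all four coefficients. The Lipschitz constants are unchanged.

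We show by backward induction that, for large $N$, this system is solvable on $[t_j,T]$ for every $\mathcal F_{t_j}$-measurable square-integrable vector $\chi=(\chi_1,\dots,\chi_j)$ of past grid values. The case $j=N$ is trivial.

Suppose the claim holds for $j$. By Lemma 4.1, or by Assumption 1 if $j=N$, the random variable $\Theta_j(\chi):=y_{t_j}$ is well defined and
$$
|\Theta_j(\chi)-\Theta_j(\chi')|\le K\max_i|\chi_i-\chi_i'|\quad\text{a.s.} \tag{11}
$$
Fix grid values $\chi$ up to $t_{j-1}$. On $[t_{j-1},t_j]$, use the norm
$$
\|(y,q)\|^2:=\mathbb E\int_{t_{j-1}}^{t_j}\big(h^{-1/2}|y_s|^2+|q_s|^2\big)ds.
$$
Given $(y,q)$, solve the forward equation for $x$. Then define $(\tilde y,\tilde q)$ by martingale representation:
$$
\tilde y_s=\Theta_j(\chi,x_{t_j})+\int_s^{t_j}l(P_NX_r,y_r,q_r,U_r,V_r)\,dr-\int_s^{t_j}\tilde q_r\,dB_r.
$$

Take two inputs at distance $R$. On this interval, $P_NX_s$ depends only on $\chi$ and $x_s$. The Itô isometry therefore gives
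$$
\sup_s\|x_s-x_s'\|_{L^2}\le(\lambda+Ch^{1/4})R.
$$
Let $\Xi:=|\Theta_j(\chi,x_{t_j})-\Theta_j(\chi,x'_{t_j})|+\int|l-l'|\,dr$. By (11), $\|\Xi\|_{L^2}\le(K\lambda+Ch^{1/4})R$. The squared distance between the outputs is at most $(1+h^{1/2})\mathbb E\,\Xi^2$.

Since $K\lambda<1$, the map is a contraction for small $h$, uniformly in $j$ and $\chi$. Joining its fixed point to a solution on $[t_j,T]$ completes the induction. Denote the resulting solution on $[t,T]$ by $(x^N,y^N,q^N)$.

*Step 3: convergence.* Let
$$
\omega^N_s:=\sup\{|x^N_r-x^N_{r'}|:r,r'\in[t,s],\ |r-r'|\le(T-t)/N\}.
$$
Then $\|P_NX_s^N-X^N_s\|_\infty\le\omega_s^N$. Since $f$ and $\sigma$ are bounded, $\omega_T^N\to0$ in probability.

Fix a number $\varepsilon>0$. Let $\mathcal E:=\{\omega^N_T+\omega_T^{N'}\ge\eta\varepsilon\}$, and let $\tau$ be the first time at which $\omega^N+\omega^{N'}$ reaches $\eta\varepsilon$, capped at $T$. The difference of the two approximations satisfies the hypotheses of Lemma 4.1. By Doob's maximal inequality,
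$$
\mathbb P(\tau'<T)\le\big(1+(M/(\eta\varepsilon))^\nu\big)\mathbb P(\mathcal E)\longrightarrow0\qquad(N,N'\to\infty).
$$
Lemma 4.2, applied up to $\tau'$, now shows that for every $R>0$,
$$
\limsup_{N,N'\to\infty}\mathbb P\Big(\sup_s\big(|x_s^N-x_s^{N'}|+|y^N_s-y_s^{N'}|\big)>R\Big)\le C(\varepsilon/R)^{\gamma'}.
$$
Since $\varepsilon$ is arbitrary, $(x^N,y^N)$ is Cauchy in probability for the supremum norm. Its moments are uniformly bounded, so it converges in $\mathcal C_{\mathbb F}$.

Finally, Itô's formula and the boundedness of $l$ and $y^N$ give
$$
\mathbb E\int_t^T|q_s^N-q_s^{N'}|^2ds\le C\,\mathbb E\sup_s|y^N_s-y^{N'}_s|\longrightarrow0.
$$
By Assumption 1, the limit solves (8). ∎

## 5. Sharpness of the Stability Exponent

Let $n=2$, $d=1$ and $\mathrm U=\mathrm V=[-1,1]$. Write $\pi_R$ for the projection of $\mathbb R$ onto $[-R,R]$. Consider the game
$$
\begin{cases}
dx^1_s=\lambda u_s\pi_1(q_s)\,dB_s,\qquad dx_s^2=v_s\,ds,\\
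dy_s=q_s\,dB_s,\qquad y_T=\pi_{1\wedge\|X_T^1\|_\infty}(x_T^2).
\end{cases} \tag{12}
$$
Since $|\pi_R(b)-\pi_{R'}(b')|\le\max\{|R-R'|,|b-b'|\}$, Assumption 1 holds with $L_m=1$ and $L_\sigma=\lambda$. The coefficients are also Lipschitz in the time-path metric of [10].

For $A_t=0$ and any controls, there is a solution with $x^1=y=q=0$. The next theorem bounds the distance from this solution from below.

**Theorem 5.1.** *Let $0<\lambda<1$, $0<t<T$ and $p>0$. Suppose that $\gamma>\Gamma(\lambda)$, or that $\gamma=p\ge1/\lambda$. For every $C$, there exist an initial path with $\varepsilon:=\|A_t\|_\infty\in(0,1]$, admissible controls, and a solution of (12) such that*
$$
\mathbb E\sup_{t\le s\le T}|y_s|^p>C\varepsilon^\gamma.
$$
*The same statement holds with $\|X^1_T\|_\infty$ in place of $\sup_s|y_s|$.*

For short horizons, these are the unique solutions given by Theorem 4.1.

The proof uses a discrete problem. A *diagonal martingale* is a finite planar martingale $(\xi_i,y_i)_{i\le I}$ with deterministic starting point, each step of which either stays put or splits the current point into two points on a line of slope $\pm1$. Put
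$$
z_i:=1\vee\max_{j\le i}\lambda|\xi_j|.
$$
We call the martingale *admissible* if $|y_i|\le z_i$ for all $i$. Let $\mathcal M_\gamma$ be the supremum of $\mathbb Ez_I^\gamma$ over admissible diagonal martingales with $z_0=1$.

**Lemma 5.1.** *We have $\mathcal M_\gamma=\infty$ in each of the following cases:*

(i) *$\gamma\ge1/\lambda$;*

(ii) *$\lambda>1/2$ and $\gamma>\gamma_\rho$ for some $\rho$ of type II.*

*In particular, $\mathcal M_\gamma=\infty$ for every $\gamma>\Gamma(\lambda)$.*

*Proof. Part (i).* Start at $(a,-1/4)$. After $j$ successful steps, $|y|=1/4$ and $z_j=1+\lambda j/2$. The next step is successful if it changes $y$ to $-y$ and increases $\xi$ by $1/2$. Otherwise the martingale moves in the opposite direction to $|y|=z_j$ and stops.

The probability of at least $j$ successes is
$$
\prod_{i<j}\frac{z_i-1/4}{z_i+1/4}\ge cj^{-1/\lambda}.
$$
Hence $\mathbb Ez_I^{1/\lambda}\ge c\sum_{j=1}^Ij^{-1}$, which is unbounded in $I$.

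*Part (ii).* Suppose that $\mathcal M_\gamma<\infty$. On the strip $|y|<1$, let $\Psi(\xi,y)$ be the supremum of $\mathbb Ez_I^\gamma$ over admissible diagonal martingales starting at $(\xi,y)$. Then $\Psi\ge1$, $\Psi$ is even in each variable, and scaling gives
$$
\Psi(ba,by)=b^\gamma\Psi(a,y)\qquad(b\ge1,\ |by|<1). \tag{13}
$$
Thus $\Psi$ is locally bounded. Concatenation shows that it is concave on lines of slope $\pm1$, because adding an initial step cannot decrease the running maximum. As a locally bounded separately concave function of $(s,r)$, it is continuous.

Take the function $F$ of Section 2 for this $\rho$, and let
$$
\mathcal K:=\{\theta_0\le s\le\theta_1,\ -s<r\le\min\{s,1-\rho\}\}.
$$
On $\mathcal K$, the function $F$ is positive and tends to zero as $y\to1$. Hence $\Psi/F$ attains a minimum $\kappa>0$ on $\mathcal K$. We show that no point $P\in\mathcal K$ can satisfy $\Psi(P)=\kappa F(P)$.

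*Case 1: $P=(a,y)$.* Here $\rho\le y\le1-\theta_0$. Consider the line $P+e(1,\pm1)$, with the plus sign unless $y=1-\theta_0$. For small $e<0$, the line lies in $\mathcal K$. So the left derivative of $\Psi$ at $e=0$ is at most $\kappa(F_\xi\pm F_y)$.

For small $e>0$, the radial projection of the line onto $\{\xi=a\}$ lies in $\mathcal K$. By (13), the right derivative is at least
$$
\kappa\Big(\frac\gamma aF+\Big(\pm1-\frac ya\Big)F_y\Big)>\kappa(F_\xi\pm F_y),
$$
where we used Lemma 2.2(ii) and $\gamma>\gamma_\rho$. This contradicts concavity.

*Case 2: $\psi(s)<r<s$.* The point $P$ is interior to the segment on which $r$ is fixed and $r\le s\le\varphi(r)$. There $F$ is affine, so $\Psi-\kappa F$ is concave and nonnegative. If it vanishes at $P$, it vanishes on the whole segment, contrary to Case 1.

*Case 3: $r\le\psi(s)$ and $r<\min\{s,1-\rho\}$.* Along the line of constant $s$, the $C^1$ function $\kappa F$ touches the concave function $\Psi$ from below at an interior point. Hence $\Psi$ lies below the tangent of $\kappa F$ at $P$. By (5), this tangent vanishes at $y=1$, contrary to $\Psi\ge1$.

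*Case 4: $(s,r)=(\theta_1,1-\rho)$.* Prolong the segment from $(a,\rho)$ to $P$ beyond $P$, to a point $P'$ chosen as follows.

- If $\theta_1=1+\rho$, then $P=(a-\rho,0)$. Take $P':=P-(1/2,1/2)$, and let $P''$ be its reflection in $y=0$.
- If $\theta_1=a<1+\rho$, take $P'$ on $\xi+y=-1$, and let $P'':=-P'$.

In either case, $P''\in\mathcal K\cap\{s=\theta_1\}$, and the symmetries of $\Psi$ and $Q_{\theta_1}$ give
$$
\Psi(P')=\Psi(P'')\ge\kappa Q_{\theta_1}(P'')=\kappa Q_{\theta_1}(P').
$$
On the prolonged segment, $\Psi-\kappa Q_{\theta_1}$ is therefore concave, nonnegative at both ends, and zero at $P$. It must vanish at $(a,\rho)$, contrary to Case 1.

These cases exhaust $\mathcal K$, which proves (ii). Finally, if $\Gamma(\lambda)<\gamma<1/\lambda$, there is $\rho$ with $\Gamma(\lambda)<\gamma_\rho<\gamma$. It is of type II by Definition 2.1. ∎

*Proof of Theorem 5.1.* We first realize diagonal martingales as solutions of (12). Fix an admissible one with $z_0=1$. Put $t_1:=(t+T)/2$, and take $R>1$ and $\varepsilon>0$ with $\varepsilon R\le\min\{1,T-t_1\}$. Let the first coordinate of $A_t$ run linearly from $\varepsilon$ to $\varepsilon\lambda\xi_0$, and let the second be zero.

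Embed $(\varepsilon y_i)$ in the Brownian motion $\varepsilon y_0+B_s-B_t$ by successive exit times from intervals. During each step, let $u\in\{-1,1\}$ be the slope of that step, and let $dx^1=\lambda u\,dB$. The control $u$ is adapted and càdlàg, and $x^1=\varepsilon\lambda\xi_i$ at the $i$-th exit time.

Let $\tau$ be the first of three times: the end of the embedding, the hitting time of $\varepsilon R$ by $|x^1|$, and $t_1$. Stop $x^1$ at $\tau$, and set
$$
y_s:=\varepsilon y_0+B_{s\wedge\tau}-B_t,\qquad q:=\mathbf 1_{[t,\tau)},\qquad v:=\frac{y_\tau}{T-t_1}\mathbf 1_{[t_1,T]}.
$$

We claim that $|y_s|\le\|X^1_s\|_\infty$ at all times. Indeed, suppose that $|y|>z_i\vee\lambda|\xi|$ somewhere on the segment from the $i$-th point of the martingale to one of its successors. From there on, $|y|$ grows at unit rate along the segment, whereas $z_i\vee\lambda|\xi|$ grows at rate at most $\lambda$. The successor would then violate admissibility.

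It follows that $|y_\tau|\le\varepsilon R$, that $v$ is admissible, and that $m(X_T)=x_T^2=y_T$. We have constructed a solution of (12).

Suppose that all these solutions satisfy
$$
\mathbb E\|X_T^1\|_\infty^p\le C\varepsilon^\gamma. \tag{14}
$$
If $\gamma=p$, fix the martingale, take $R>\max z_I$, and let $\varepsilon\to0$. The embedding then ends before $t_1$ with probability tending to one, so $\mathbb Ez_I^p\le C$. For $p\ge1/\lambda$, this contradicts Lemma 5.1(i).

For general $\gamma$, fix $e>0$, let $R$ be large, and take $\varepsilon:=R^{-1-e}$. On $\{\tau=t_1\}$, we have $|B_s-B_t|\le2R^{-e}$ throughout $[t,t_1]$. This has probability at most $C\exp(-cR^{2e})$. Therefore, uniformly over the martingales,
$$
\mathbb P(z_I\ge R)\le\mathbb P(\|X^1_T\|_\infty\ge R^{-e})+C\exp(-cR^{2e})\le CR^{pe-\gamma}.
$$
Since $e$ is arbitrary, we have shown that
$$
\text{(14) implies }\mathcal M_{\gamma'}<\infty\text{ for every }\gamma'\in(0,\gamma). \tag{15}
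$$
For $\gamma>\Gamma(\lambda)$, this again contradicts Lemma 5.1. The statement for $X^1$ follows.

Finally, suppose that $\mathbb E\sup_s|y_s|^p\le C\varepsilon^\gamma$ for all these solutions. The constant martingale with $y_0=1$ forces $\gamma\le p$. Since $dx^1=\lambda u\,dy$, the Burkholder–Davis–Gundy inequalities then give (14), which has just been excluded. ∎

Taking $p=2$ answers the question raised by [10, Lemma 3.1].

**Corollary 5.1.** *Let $0<\lambda<1$. The estimate $\mathbb E[\Delta^2|\mathcal F_t]\le C\varepsilon^2$, $\varepsilon\le1$, holds on short horizons for every system satisfying Assumption 1 with this $\lambda$ if and only if $\lambda<1/2$. For $\lambda\ge1/2$, the supremum of the powers that can replace $2$ on the right-hand side is $\Gamma(\lambda)$.*

*Proof.* We have $\Gamma(\lambda)>2$ exactly when $\lambda<1/2$. Apply Theorems 4.1 and 5.1. ∎

**Remark 5.1.** The hypothesis $\lambda<1$ in Theorem 4.1(i) is also sharp, as it is without path dependence [5]. In (12), take $\lambda=1$, $A_t=0$ and $u=1$. Let $x^1=y$ be $B-B_t$, stopped at $t_1$ or on leaving a small interval, and choose $v$ as above. This is a second solution for the same controls.

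The lower bound also gives more explicit information on the exponent.

**Proposition 5.1.** *We have $\Gamma(\lambda)<1/\lambda$ for $9/16<\lambda<1$, and*
$$
\lim_{\lambda\uparrow1}\frac{\Gamma(\lambda)}{1-\lambda}=8.
$$

*Proof.* Theorem 4.1 and (15) give $\mathcal M_\gamma<\infty$ for $\gamma<\Gamma(\lambda)$. By Lemma 5.1(ii), $\Gamma(\lambda)\le\gamma_\rho$ whenever $\rho$ is of type II.

For the first claim, substitute $\theta=1-\rho S$ and $\psi=1-\rho D$ in (2), and let $\rho\to0$. On bounded sets, $H=\rho D+O(\rho^2)$. The limiting curve is the orbit through $(S,D)=(-1,1)$ of
$$
\dot S=2(2-a)D,\qquad\dot D=a(D-S).
$$
This linear system has nonreal eigenvalues when $a<16/9$. Its orbit then reaches $D=S$ in finite time, keeping $D\ge1$, and crosses that line transversally. By continuous dependence, small $\rho$ are of type II. Hence $\Gamma(\lambda)\le\gamma_\rho<a$.

For the limit, put $a=1+e$, $\rho=1-eR_1$ and $\psi=eR$, with $R_1>0$ fixed. For small $e$, we have $\theta_1=a$, $\gamma_\rho=4e(1+R_1)+O(e^2)$ and $H=\theta+O(e)$. Equation (2) becomes
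$$
R'=(1+O(e))\,\frac{\theta-eR}{\theta+eR}\cdot\frac{1+R}{1+\theta},\qquad R(a)=R_1.
$$
Away from $\theta=0$, the limiting solution is $1+R=(1+R_1)(1+\theta)/2$.

If $R_1<1$, this solution crosses zero at a positive $\theta$, so $\rho$ is of type I for small $e$. If $R_1>1$, bounding the middle factor by one gives
$$
1+R(\theta_0)\ge(1+R_1)/2-O(e)>1,
$$
so $\rho$ is of type II. Letting $R_1\to1$ from both sides gives $\Gamma(\lambda)/e\to8$, and $e\sim1-\lambda$. ∎

Several questions remain open. For $\lambda>1/2$, we have not decided what happens at the endpoint $\gamma=\Gamma(\lambda)$. We also do not know the exact point in $[1/2,9/16]$ at which $\Gamma(\lambda)$ leaves the curve $1/\lambda$.

We have not proved a dynamic programming principle, or a viscosity characterization of $\mathbb L$ and $\mathbb U$, for the fully coupled game. Theorem 4.1 supplies the objective functional and its Lipschitz property for all $\lambda<1$ on short horizons. Corollary 5.1 shows that, for $\lambda\ge1/2$, such a theory cannot rely on the mean-square Lipschitz estimate used in [10].

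## References

[1] R. Buckdahn and J. Li, Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Control Optim.*, 47 (2008), 444–475.

[2] D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, *Ann. Probab.*, 12 (1984), 647–702.

[3] D. L. Burkholder, Explorations in martingale theory and its applications, in *Lecture Notes in Math.* 1464, Springer, 1991, 1–66.

[4] W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, *Indiana Univ. Math. J.*, 38 (1989), 293–314.

[5] A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

[6] K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.

[7] J. Li and Q. Wei, Optimal control problems of fully coupled FBSDEs and viscosity solutions of Hamilton–Jacobi–Bellman equations, *SIAM J. Control Optim.*, 52 (2014), 1622–1662.

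[8] J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs—a unified approach, *Ann. Appl. Probab.*, 25 (2015), 2168–2214.

[9] Q. Meng and S. Yang, $L^p$ estimations of fully coupled FBSDEs, arXiv:2110.10910.

[10] J. Moon, State and control path-dependent stochastic zero-sum differential games: viscosity solutions of path-dependent Hamilton–Jacobi–Isaacs equations, arXiv:1911.00315.

[11] D. Stolyarov, V. Vasyunin and P. Zatitskii, Martingale transforms of bounded random variables and indicator functions of sets, preprint, 2023.

[12] J. Zhou, Viscosity solutions to second order path-dependent Hamilton–Jacobi–Bellman equations and applications, arXiv:2005.05309.
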